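# The Glauber Dynamics for Independent Sets Can Be Unstable Under Strong Spatial Mixing

Claude

*Autonomous unpublished manuscript*

MR Subject Classifications: 68W20, 60J10, 60K35

**Abstract**

Couplings of the Glauber dynamics that contract Hamming distance are known to imply bounded total influence. We prove that the converse is false. For every $\varepsilon>0$ we construct an infinite graph of large but finite maximum degree $\Delta$, and a fugacity $\lambda<(1+\varepsilon)e/\Delta$, for which the total influence in the hard-core model decays exponentially under all boundary conditions. Thus strong spatial mixing holds, and the dynamics mixes in $O(n\log n)$ steps on every $n$-vertex induced subgraph. On infinitely many of these subgraphs, however, one disagreement grows to $n^{\Omega(1)}$ expected disagreements under every coupling, Markovian or not. On the infinite graph the dynamics is not ergodic: it has a periodic orbit, and a stationary measure different from the unique Gibbs measure.

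## 1 Introduction

The hard-core model with fugacity $\lambda>0$ on a finite graph is the distribution $\mu$ on independent sets with $\mu(\sigma)\propto\lambda^{|\sigma|}$. Its correlations are measured by the *influences*

$$\Psi(v,u)=\mu(u\in\sigma\mid v\in\sigma)-\mu(u\in\sigma\mid v\notin\sigma).$$

The standard way to sample from $\mu$ is the *Glauber dynamics*, and there are two main ways to bound its mixing time. The first is to couple two copies so that their disagreements die out. Building on Luby and Vigoda [15], Vigoda [19] used path coupling [4], with a local reweighting of Hamming distance, to prove $O(n\log n)$ mixing on all graphs of maximum degree $\Delta$ when $\lambda<2/(\Delta-2)$. Dyer and Greenhill [7] obtained this range for a related chain. For girth at least seven and large $\Delta$, Efthymiou et al. [8] extended the coupling method to any fixed fraction below the tree threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}\sim e/\Delta$.

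The second way uses decay of correlations. Weitz [20] proved strong spatial mixing on all graphs for $\lambda<\lambda_c(\Delta)$. Anari, Liu and Oveis Gharan [1] and Chen, Liu and Vigoda [6] derived rapid, and then optimal, mixing from bounds on the total influence $\sum_u|\Psi(v,u)|$.

Blanca et al. [2] and Liu [14] showed that contractive couplings imply such influence bounds. It is natural to ask whether the two methods are equivalent, at least once we allow reweighted metrics, a burn-in period and non-Markovian couplings such as those of [10, 11]. We show that for the Glauber dynamics they are not.

To state the result, call $v$ *free* in $\sigma$ if $\sigma$ contains neither $v$ nor a neighbor of $v$. One step $\sigma_t\to\sigma_{t+1}$ of the dynamics is as follows.

- Pick a uniformly random vertex $v$.
- With probability $\frac{\lambda}{1+\lambda}$, insert $v$ if it is free.
- With the remaining probability, remove $v$ if it is present.

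On an infinite graph each vertex performs this update at rate $1+\lambda$ in continuous time.

**Theorem 1** *For every $\varepsilon>0$ there are an integer $\Delta$, a fugacity $\lambda<(1+\varepsilon)e/\Delta$, constants $C,\kappa,\alpha>0$, and an infinite connected quasi-transitive graph $G$ of maximum degree $\Delta$ with the following properties.*

*(a) On every finite induced subgraph, with any vertex fugacities in $(0,\lambda]$,*

$$\sum_{u:\ \mathrm{dist}_G(u,v)\ge R}|\Psi(v,u)|\le Ce^{-\kappa R}\qquad\text{for all } v \text{ and all } R\ge0 .$$

*Consequently the model on $G$ has strong spatial mixing and a unique Gibbs measure, and the dynamics has mixing time $O(n\log n)$ on every $n$-vertex induced subgraph.*

*(b) For infinitely many $n$ there are an $n$-vertex induced subgraph, a vertex $v$, a vertex set $U$ and a time $t$ such that the following holds. If $\sigma_0$ is drawn from $\mu$ conditioned on $v$ being free, and $\eta_0=\sigma_0\cup\{v\}$, then*

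$$\big|\,E|\eta_t\cap U|-E|\sigma_t\cap U|\,\big|\ge n^{\alpha}.$$

*In particular $E|\sigma_t\oplus\eta_t|\ge n^\alpha$ under every coupling.*

*(c) For some initial distribution, the law of the dynamics on $G$ is a non-constant periodic function of time. The dynamics on $G$ also has a stationary measure which is not a Gibbs measure.*

**Corollary 2** *On a subgraph from (b), let $\Phi$ be a metric with $|\sigma\oplus\eta|\le\Phi(\sigma,\eta)\le D|\sigma\oplus\eta|$, and let $T\ge1$. Suppose that from every pair of states there is a $T$-step coupling with $E\,\Phi(\sigma_T,\eta_T)\le\Phi(\sigma_0,\eta_0)$. Then $De^{\lambda\Delta T/n}\ge n^\alpha$.*

The metric of [19] has $D=O(1)$ after rescaling. The corollary excludes all metrics with $D=n^{o(1)}$, even for couplings that look $o(n\log n)$ steps ahead.

The closest earlier limitation on coupling is due to Kumar and Ramesh [12]. It concerns Markovian couplings of the Jerrum–Sinclair chain, whereas (b) depends only on the laws of the two copies.

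Part (c) contrasts with three known results. For finite-range interactions on $\mathbb Z^d$, Stroock and Zegarliński [18] proved that strong mixing gives exponential convergence of the dynamics from every initial state. For attractive systems on any bounded-degree graph, uniqueness of the Gibbs measure already gives convergence [13, Chapter IV]. On free groups, Shriver [16] proved that shift-invariant stationary measures of nearest-neighbor models without hard constraints are Gibbs measures.

## 2 Background

Let $\Gamma(v)$ be the set of neighbors of $v$, and let $\Gamma[v]=\Gamma(v)\cup\{v\}$. For a finitely supported vector $a\ge0$ of fugacities, let $\mu_a(\sigma)\propto\prod_{v\in\sigma}a_v$. The probability that $u$ is occupied is $\mu_a(u)=a_u\,\mu_a(u\text{ free})$. To *delete* a set $S$ is to set its fugacities to zero, and the resulting vector is written $a-S$. The formulas

$$\Psi_a(v,u)=\mu_{a-\Gamma[v]}(u)-\mu_{a-v}(u)\quad(u\ne v),\qquad \Psi_a(v,v)=1$$

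extend the definition of influence to vanishing fugacities.

We use Weitz's recursion [20] in its form for influences (see [1, 5]). List $\Gamma(v)$ as $w_1,w_2,\dots$ and put $a^{i}=a-\{v,w_1,\dots,w_{i-1}\}$. Deleting the neighbors one at a time gives $\Psi_a(v,u)=-\sum_i\mu_{a^i}(w_i)\Psi_{a^i}(w_i,u)$ for $u\neq v$. By iteration,

$$\Psi_a(v,u)=\sum_{v=v_0,v_1,\dots,v_k=u}(-1)^kp_1\cdots p_k. \tag{1}$$

The sum is over self-avoiding paths, and $p_i\le a_{v_i}$ is the occupation probability of $v_i$ after deleting a subset of $\Gamma[v_0]\cup\dots\cup\Gamma[v_{i-2}]\cup(\Gamma[v_{i-1}]\setminus\{v_i\})$. If a vertex $x$ separates $v$ from $u$, conditioning on $x$ gives

$$\Psi_a(v,u)=\Psi_a(v,x)\Psi_a(x,u). \tag{2}$$

By *strong spatial mixing* we mean that $|\mu_a(v)-\mu_{a'}(v)|$ is exponentially small in $R$, uniformly over $v$ and over vectors $a,a'\le\lambda$ that agree within distance $R$ of $v$. It implies uniqueness of the Gibbs measure [20]. We also need the following case of the main result of [6].

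**Theorem 3 (Chen, Liu and Vigoda [6])** *Fix $\Delta,\lambda,C$. Suppose an $n$-vertex graph has maximum degree at most $\Delta$, and $\sum_u|\Psi(v,u)|\le C$ at fugacity $\lambda$ for every vertex $v$ of every induced subgraph. Then the Glauber dynamics has mixing time $O(n\log n)$.*

In continuous time, occupied vertices are removed at rate $1$ and a free vertex $v$ is inserted at rate $a_v$. Let $L$ be the generator. For uniform fugacity on $n$ vertices, $L=(1+\lambda)n(P-I)$, where $P$ is the transition matrix of the discrete chain.

Set $\nabla_vf(\sigma)=f(\sigma\cup\{v\})-f(\sigma)$ if $v$ is free, and $\nabla_vf(\sigma)=0$ otherwise. Let $L_v$ be the generator for $a-\Gamma[v]$, which is reversible for $\mu_a(\cdot\mid v\text{ free})$. Subtracting $Lf(\sigma)$ from $Lf(\sigma\cup\{v\})$ gives, on the event that $v$ is free,

$$\nabla_vLf=(L_v-1-a_v)\nabla_vf-\sum_{w\in\Gamma(v)}a_w\nabla_wf. \tag{3}$$

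Commutation relations of this kind underlie the Bochner method for spectral gaps [3].

## 3 Analysis

### 3.1 The graph

For an odd integer $m\ge11$, put

$$\ell=m+2,\qquad s=1+10/m^2,\qquad c=se^s,\qquad q=e^{-s}.$$

Then $cq=s$, $q=e^{-cq}$ and $\frac13<q<\frac12$. Fix $m$ so large that $c<(1+\varepsilon)e$ and $(c/e)^\ell\le\frac32$. In particular $s^\ell\le\frac32$. Define

$$g(z)=\frac12\left[\Big(\frac{s}{1+z}\Big)^2-\Big(\frac{s}{1+z}\Big)^{\ell}\right].$$

This function satisfies

$$|g(0)|\le\tfrac14,\qquad |g(z)|\le\tfrac32\ \text{ for }\operatorname{Re}z\ge0,\qquad |g(i\tan\tfrac\pi m)|>1. \tag{4}$$

For the last inequality, note that at this point $s/(1+z)=\zeta e^{-i\pi/m}$, where $\zeta=s\cos\frac\pi m\ge s(1-5/m^2)>1$. Hence $|g|=\zeta^2(1+\zeta^m)/2$.

Let $d$ be a large integer and let $\delta=d^{-1/2}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\varepsilon$.

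A *gadget* is a complete $d$-ary tree of depth $\ell$ together with one *shortcut* vertex for each vertex $y$ at depth $\ell-1$. The shortcut is a child of the root and has the same children as $y$. Each of the $d^\ell$ leaves is therefore reached from the root by two downward paths, of lengths $2$ and $\ell$.

Let $H$ be the infinite connected tree of gadgets in which every root is identified with exactly one leaf of another gadget, and every leaf with exactly one root. We call the identified vertices *junctions*. They are cut vertices. Give the vertices the weights

$$\lambda_v=\frac{c}{2d}\ \text{ at depth one in the tree},\qquad \lambda_v=\frac{c}{2d^{\ell-1}}\ \text{ at shortcuts},\qquad \lambda_v=\frac cd\ \text{ elsewhere}.$$

Write $\mathrm{Ch}(v)$ for the set of children of $v$. Descendants are always proper descendants. Two properties are immediate.

- **(P1)** Every vertex has weight at most $c/d$, at most two parents, and children of total weight $c$.
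- **(P2)** If $x$ is a descendant of $v$, then $\Gamma[v]$ contains no descendant of $x$.

Let $\lambda=c/(2d^{\ell-1})$. The graph $G$ is obtained by replacing each $v\in H$ with a clique of $\lambda_v/\lambda$ vertices, and completely joining the cliques of adjacent vertices. It is connected and quasi-transitive, and $\lambda\Delta\le c+3c/d<(1+\varepsilon)e$ for large $d$.

Recording which cliques are occupied maps the model on $G$, and its continuous-time dynamics, to the model and dynamics on $H$ in which each vertex has the total fugacity of its clique. We therefore work on $H$, with finitely supported vectors satisfying $0\le a_v\le\lambda_v$.

Here is the idea of the construction. For large $d$ the densities $x_v=\Pr[v\in\sigma_t]/\lambda_v$ roughly obey $\dot x_v=-x_v+\exp(-\sum_{w\in \mathrm{Ch}(v)}\lambda_wx_w)$. A perturbation of the equilibrium $x\equiv q$ that is proportional to $e^{zt}$ is multiplied by $g(z)$ in each gadget. The two routes have opposite parity, so they nearly cancel for static perturbations. At the frequency where the long route lags by half a period, they reinforce each other. Deleting vertices can destroy the cancellation, so we first show that static influence decays for every choice of $a$.

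### 3.2 Decay of influence

Fix $a$. Let $Q_x$ be the probability that $x$ is free after everything except the descendants of $x$ is deleted. By (P1), $e^{-c}\le Q_x\le1$.

**Lemma 4** *If $a'$ is obtained from $a$ by deleting vertices that are not descendants of $x$, then $\mu_{a'}(x\text{ free})=Q_x+O(1/d)$. Moreover*

$$Q_x=\exp\Big(-\sum_{w\in \mathrm{Ch}(x)}a_wQ_w\Big)+O(1/d). \tag{5}$$

**Proof:** The vertex $x$ and its parents are all unoccupied with probability $1-O(1/d)$. If $x$ is a junction, this proves the first claim, because $x$ separates its descendants from the rest of $H$.

Now suppose that the first claim holds for the children $w_1,w_2,\dots$ of a vertex $x$. Delete $x$ and its parents, and then delete the children one at a time. By (P2) no descendant of any $w_i$ is deleted. Hence

$$\mu_{a'}(x\text{ free})=(1-O(1/d))\prod_i\Big(1-a_{w_i}\big(Q_{w_i}+O(1/d)\big)\Big).$$

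By (P1) this equals the right side of (5), for every allowed $a'$. Both claims follow for $x$. Starting from the junctions, every vertex is covered within $\ell$ rounds, so the constants are uniform. ■

**Lemma 5** *For every vertex $v$ of a gadget, the sum of $|\Psi_a(v,u)|$ over the vertices $u$ of that gadget is $O(1)$. If $r$ is its root and $d$ is large, then*

$$\sum_{u\text{ leaf}}|\Psi_a(r,u)|\,Q_u^{-1/2}\le0.9\,Q_r^{-1/2}.$$

**Proof:** A self-avoiding path between two vertices of a gadget stays in that gadget. Give a walk $v_0,\dots,v_k$ the weight $\lambda_{v_1}\cdots\lambda_{v_k}$. Inside a gadget, the downward walks from a given vertex have total weight $O(1)$, and the upward steps from it have total weight at most $2c/d$. By summing a geometric series, all walks from a given vertex have total weight $O(1)$, and those containing an upward step have total weight $O(1/d)$. With (1) this proves the first claim.

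Let $\gamma=(v_0,\dots,v_k)$ be a downward path from $r$ to a leaf $u$, and put $W(\gamma)=\prod_{i=1}^ka_{v_i}Q_{v_i}$. By (P2), the deletions defining $p_i$ in (1) include neither $v_i$ nor its descendants. Lemma 4 therefore gives $p_1\cdots p_k=W(\gamma)(1+O(1/d))$.

The two downward paths to $u$ enter (1) with opposite signs. If $\gamma_u$ denotes the one with the larger value of $W$, it follows that

$$\sum_u|\Psi_a(r,u)|\sqrt{Q_r/Q_u}\le\sum_uW(\gamma_u)\sqrt{Q_r/Q_u}+O(1/d). \tag{6}$$

Put $\pi(\gamma)=\prod_{i=1}^k\big(e\,Q_{v_{i-1}}a_{v_i}Q_{v_i}\big)$. By (5) and the inequality $ye^{-y}\le1/e$, we have $\sum_{w\in \mathrm{Ch}(x)}eQ_xa_wQ_w\le1+O(1/d)$ for every $x$. So the sum of $\pi(\gamma)$ over all downward root-to-leaf paths is at most $1+O(1/d)$. For both kinds of path, $\prod_{i\ge1}\lambda_{v_i}=c^k/(2d^\ell)$. Hence

$$W(\gamma)^2\,\frac{Q_r}{Q_u}=\pi(\gamma)\prod_{i=1}^k\frac{a_{v_i}}e\le\frac{3}{4d^\ell}\,\pi(\gamma).$$

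There are $d^\ell$ leaves, so by Cauchy–Schwarz the right side of (6) is at most $\sqrt{3/4}+O(1/d)<0.9$. ■

The square-root weighting is adapted from correlation decay arguments such as [17]. The gain here comes from counting leaves instead of paths.

**Proof of Theorem 1(a):**

For $v,u\in H$, let $r_1,\dots,r_k$ be, in order, the junctions other than $v,u$ that separate them. By (2),

$$\Psi_a(v,u)=\Psi_a(v,r_1)\Psi_a(r_1,r_2)\cdots\Psi_a(r_k,u).$$

The steps $r_i\to r_{i+1}$ consist of some leaf-to-root steps, then at most one leaf-to-leaf step, and then some root-to-leaf steps. A leaf-to-root step has only one possible destination, and its influence is at most $c/d$ in absolute value. By Lemma 5, a run of $j$ root-to-leaf steps, summed over destinations, contributes at most $e^{c/2}0.9^j$. Each of the at most three remaining factors sums to $O(1)$.

Thus the vertices $u$ with a given value of $k$ contribute $O((k+1)0.9^k)$. They satisfy $\mathrm{dist}(u,v)\le2\ell(k+1)$, which proves the exponential bound on $H$.

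To transfer it to $G$, let $v'$ belong to the clique of $v$. Deleting $v'$ only lowers $a_v$. This makes the occupation probability of any $u\ne v$ a convex combination of $\mu_{a-\Gamma[v]}(u)$ and $\mu_{a-v}(u)$. The total influence of $v'$ on the clique of $u$ is therefore at most $|\Psi_a(v,u)|$. Its total influence on its own clique is at most $2$. The bound in (a) follows, and Theorem 3 gives the mixing time.

For strong spatial mixing, condition on the configuration outside the ball of radius $R$ about $v$. This deletes a subset $S$ of the sphere of radius $R$, so it suffices to bound the effect of such a deletion. Multiply the fugacities in $S$ by $\theta\in(0,1]$. The derivative of $\mu(v)$ in $\theta$ is $\theta^{-1}\sum_{u\in S}\mathrm{Cov}(1_{v\in\sigma},1_{u\in\sigma})$. Its absolute value is at most $\min\{Ce^{-\kappa R}/\theta,\ \lambda\Delta^R\}$, whose integral over $(0,1]$ is exponentially small in $R$. ■

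### 3.3 Growth of a disagreement

In this section all vertices lie in the support of $a$. For vectors indexed by vertices, define

$$\|x\|_a^2=\sum_va_v|x_v|^2,\qquad (Kx)_v=\sum_{w\in\Gamma(v)}a_wx_w .$$

By Cauchy–Schwarz and (P1), the part of $K$ that sums over children has squared norm at most $2c^2/d$. The part that sums over parents is its adjoint. Hence

$$\|K\|=O(\delta), \tag{7}$$

and we may assume $\|K\|\le\frac1{16}$.

For functions of the configuration, $\|\cdot\|$ denotes the $L^2(\mu_a)$ norm. Suppose $Lf=-\xi f$ with $f$ non-constant, and let $x_v=\|\nabla_vf\|$. Taking the inner product of (3) with $\nabla_vf$ gives $(1-\xi)x\le Kx$, so $\xi\ge\frac12$. Thus, for every $a$,

$$\mathrm{Var}(f)\le2\sum_ua_u\|\nabla_uf\|^2. \tag{8}$$

By (4) we can fix $z$ with $\operatorname{Re}z>0$ and $1<|g(z)|\le\frac32$. For a vertex set $U$, let $h(\sigma)=|\sigma\cap U|$ and $F=(z-L)^{-1}h$. By (3), on the event that $v$ is free,

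$$(z+1+a_v-L_v)\nabla_vF+\sum_{w\in\Gamma(v)}a_w\nabla_wF=1_{v\in U}. \tag{9}$$

Put $X_v=\|\nabla_vF\|$ and $b_v=E[\nabla_vF\mid v\text{ free}]$. The next lemma lets us replace each gradient in (9) by its mean, with an error that is small relative to the nearby gradients.

**Lemma 6** $\ \|\nabla_vF-b_v1_{v\text{ free}}\|\le O(\delta)\max_w8^{-\mathrm{dist}(v,w)}X_w$.

**Proof:** If $u,v$ are distinct, non-adjacent and both free in $\sigma$, let

$$\nabla_{uv}F(\sigma)=F(\sigma\cup\{u,v\})-F(\sigma\cup\{u\})-F(\sigma\cup\{v\})+F(\sigma).$$

Otherwise let $\nabla_{uv}F(\sigma)=0$. In the first case, subtract (9) at $\sigma$ from (9) at $\sigma\cup\{u\}$, and apply (3) to $L_v$. A common neighbor of $u$ and $v$ is not free in $\sigma\cup\{u\}$, so we obtain

$$(z+2+a_u+a_v-L_{uv})\nabla_{uv}F=-\sum_{w\in\Gamma(u)}a_w\nabla_{wv}F-\sum_{w\in\Gamma(v)}a_w\nabla_{uw}F+\sum_{w\in\Gamma(u)\cap\Gamma(v)}a_w\nabla_wF .$$

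Here $L_{uv}$ is the generator with $\Gamma[u]\cup\Gamma[v]$ deleted. It is self-adjoint and non-positive. Therefore $Y_{uv}=\|\nabla_{uv}F\|$ satisfies, for all $u,v$,

$$2Y_{uv}\le\sum_{w\in\Gamma(u)}a_wY_{wv}+\sum_{w\in\Gamma(v)}a_wY_{uw}+\sum_{w\in\Gamma(u)\cap\Gamma(v)}a_wX_w .$$

In matrix form this reads $2Y\le KY+YK^{\mathsf T}+KXA$ entrywise, where $A$ is the adjacency matrix and $X=\mathrm{diag}(X_w)$. Iterate the inequality. The remainder tends to zero by (7). Since $AK^{\mathsf T}=KA$ and $\binom{i+j}{i}\le2^{i+j}$, the column of $Y$ indexed by $v$ satisfies

$$Y_{\cdot v}\le\sum_{i,j\ge0}K^{i+1}XK^j1_{\Gamma(v)}.$$

The vector $K^j1_{\Gamma(v)}$ has norm $O(16^{-j})$ and is supported within distance $j+1$ of $v$. Hence $\|Y_{\cdot v}\|_a\le O(\delta)\max_w8^{-\mathrm{dist}(v,w)}X_w$. Finally, (8) for the vector $a-\Gamma[v]$ and the function $\nabla_vF$ gives $\|\nabla_vF-b_v1_{v\text{ free}}\|^2\le2\|Y_{\cdot v}\|_a^2$. ■

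**Proof of Theorem 1(b):**

Let $H_N$ consist of a junction $r$ and $N$ layers of gadgets below it. Let $U$ be the set of its bottom junctions, which form *generation* $0$. The non-leaf vertices of the gadgets in the $k$th layer from the bottom form generation $k$. The generations of adjacent vertices differ by at most one.

Take $a_v=\lambda_v$ on $H_N\setminus U$, and $a_u=\lambda\lfloor q\lambda_u/\lambda\rfloor$ on $U$. This corresponds to an induced subgraph of $G$ at fugacity $\lambda$. Let $n$ be its number of vertices. Junctions of the same generation are equivalent under the symmetries of $H_N$.

*The equilibrium.* We claim that, uniformly in $N$,

$$a_wQ_w=\lambda_w(q+O(1/d))\qquad\text{for all }w\in H_N. \tag{10}$$

Let $\xi_k$ be the value of $a_wQ_w/\lambda_w$ at the junctions of generation $k$. Then $\xi_0=q+O(1/d)$. By (5), $\xi_k=\varphi(\xi_{k-1})+O(1/d)$, where

$$\varphi(\xi)=\exp\Big(-\frac c2\big(f(\xi)+f^{\circ(\ell-1)}(\xi)\big)\Big),\qquad f(\xi)=e^{-c\xi}.$$

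We have $\varphi(q)=q$ and $\varphi'(q)=g(0)$. By (4), $\varphi$ contracts by a factor $\frac12$ on a neighborhood of $q$ that does not depend on $d$. So $\xi_k=q+O(1/d)$ for all $k$, and (5) gives (10) at the other vertices.

*A recurrence for the means.* Let $M_k=\max_w8^{-|\mathrm{gen}(w)-k|}X_w$, so that $M_j\le8^{|j-k|}M_k$. Take $v$ in generation $k$ and average (9) conditionally on $v$ being free. The term containing $L_v$ vanishes.

Every vertex is free with probability $\Omega(1)$. Hence $b_w=O(X_w)$, and the terms from $a_v$ and from the parents of $v$ are $O(M_k/d)$. For a child $w$, Lemma 4 and (P2) give $\mu_a(w\text{ free}\mid v\text{ free})=Q_w+O(1/d)$. Lemma 6 then gives $E[\nabla_wF\mid v\text{ free}]=Q_wb_w+O(\delta M_k)$. Using (10), we obtain

$$(1+z)b_v=1_{v\in U}-q\sum_{w\in \mathrm{Ch}(v)\cap H_N}\lambda_wb_w+O(\delta M_k). \tag{11}$$

Let $\beta_k$ be the value of $b_v$ at the junctions of generation $k$. Apply (11) along the two routes of a gadget and recall that $cq=s$. This gives

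$$\beta_0=\frac1{1+z}+O(\delta M_0),\qquad \beta_k=g(z)\beta_{k-1}+O(\delta M_k)\quad(1\le k\le N). \tag{12}$$

*The error terms.* Let $B_k=\max_j8^{-|j-k|}|\beta_j|$. By (11) and Lemma 6, a vertex $w$ of generation $j$ has $X_w=O(B_j)+O(\delta M_j)$. Hence $M_k=O(B_k)+O(\delta M_k)$, and so $M_k=O(B_k)$ for large $d$.

We claim that $B_k=|\beta_k|$. If not, the maximum defining $B_k$ is positive and is attained at some $j\ne k$. Then $B_j=|\beta_j|$, and the index $j'=j\pm1$ closer to $k$ satisfies $|\beta_{j'}|\le|\beta_j|/8$. But the equation in (12) that links $j$ and $j'$ has error $O(\delta|\beta_j|)$. Since $1<|g(z)|\le\frac32$, it gives $|\beta_{j'}|\ge(\frac23-O(\delta))|\beta_j|$, a contradiction.

*Conclusion.* The errors in (12) are thus $O(\delta|\beta_k|)$. For large $d$ it follows that $|\beta_N|=\Omega(\rho^N)$ for some $\rho>1$.

Now lift to $G$. Let $v$ lie in the clique of $r$, and identify $U$ with the union of its cliques. We have $F=\int_0^\infty e^{-z\tau}e^{\tau L}h\,d\tau$, and each $e^{\tau L}$ is a convex combination of powers of $P$. Therefore

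$$|\beta_N|\le\frac1{\operatorname{Re}z}\,\sup_t\big|E[\nabla_vP^th\mid v\text{ free}]\big|=\frac1{\operatorname{Re}z}\,\sup_t\big|Eh(\eta_t)-Eh(\sigma_t)\big| .$$

For fixed $d$, the size $n$ grows exponentially in $N$. This proves (b) for some $\alpha>0$ and all large $N$. ■

**Proof of Corollary 2:**

Start from the pair in (b) and apply the given coupling $\lfloor t/T\rfloor$ times. The expected Hamming distance is then at most $D$. In the remaining steps let both copies attempt the same moves. Each such step multiplies the expected Hamming distance by at most $1+\lambda\Delta/n$. Hence $n^\alpha\le De^{\lambda\Delta T/n}$. ■

### 3.4 A periodic orbit

The equation $|g(i\xi)|=1$ has finitely many real solutions, and $0$ is not one of them. By (4) we can therefore fix $\omega>0$ such that $|g(i\omega)|>1$ and $|g(ij\omega)|\ne1$ for every integer $j$.

Run the continuous-time dynamics on $H_N$ with $a_v=\lambda_v$ outside $U$, and with

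$$a_u(t)=\lambda_u(q+\theta\cos\omega t)\quad\text{for }u\in U,\qquad\text{where }0\le\theta\le\tfrac14 .$$

The transition matrix over one period is positive. So there is a unique $2\pi/\omega$-periodic evolution $(\nu_t)_{t\in\mathbb R}$, and it depends continuously on $\theta$. Let $(\sigma_t)_{t\in\mathbb R}$ be the corresponding process. Since $\frac{d}{dt}\nu_t(v)\le\lambda_v-\nu_t(v)$, we have $\nu_t(v)\le\lambda_v$ for all $v$.

**Lemma 7** *For $v\in H_N\setminus U$, uniformly in $N$, $\theta$ and $t$,*

$$\nu_t(v\text{ free})=\exp\Big(-\sum_{w\in \mathrm{Ch}(v)}\nu_t(w)\Big)+O(\delta).$$

**Proof:** Define $K$ and $\|\cdot\|_\lambda$ as before, using the weights $\lambda_u$ on $H_N$. We first bound variances under $\nu_t$. Suppose $|\nabla_uf|\le x_u$ for all $u$, and let $f_\tau(\sigma)=E[f(\sigma_t)\mid\sigma_{t-\tau}=\sigma]$.

The operators $L_u$ generate contractions in the supremum norm. So (3) and Duhamel's formula give $|\nabla_uf_\tau|\le(e^{\tau(K-I)}x)_u$. The variance of $f(\sigma_t)$ is the expected sum of the squared jumps of the martingale $f_{t-t'}(\sigma_{t'})$, $t'\le t$. The vertex $u$ changes state at expected rate at most $2\lambda_u$. Hence

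$$\mathrm{Var}_{\nu_t}(f)\le2\int_0^\infty\|e^{\tau(K-I)}x\|_\lambda^2\,d\tau\le2\|x\|_\lambda^2. \tag{13}$$

Let $Z_\tau$ be the number of occupied children of $v$. It decreases at rate $Z_\tau$ and increases at rate $\Lambda_\tau=\sum_{w\in \mathrm{Ch}(v)}a_w(\tau)1_{w\text{ free}}$. The gradients of $\Lambda_\tau$ are bounded by the vector $(K+\frac cdI)1_{\mathrm{Ch}(v)}$, which has norm $O(\delta)$ by (7). So (13) gives $E|\Lambda_\tau-E\Lambda_\tau|=O(\delta)$.

For $\tau\le t$ put $\psi(\tau)=E[(1-e^{\tau-t})^{Z_\tau}]$. On differentiating, the term from removals cancels the explicit time derivative. What remains is

$$\psi'(\tau)=-e^{\tau-t}E\big[\Lambda_\tau(1-e^{\tau-t})^{Z_\tau}\big]=-e^{\tau-t}\big(\psi(\tau)\,E\Lambda_\tau+O(\delta)\big).$$

Since $\psi(-\infty)=1$ and $EZ_t=\int_{-\infty}^te^{\tau-t}E\Lambda_\tau\,d\tau$, we get $\Pr[Z_t=0]=\psi(t)=e^{-EZ_t}+O(\delta)$. Requiring also that $v$ and its parents be unoccupied changes this by $O(1/d)$. ■

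**Proof of Theorem 1(c):**

We work in the space of continuous $2\pi/\omega$-periodic functions. Let $Jy(t)=\int_0^\infty e^{-\tau}y(t-\tau)\,d\tau$ and $x_v(t)=\nu_t(v)/\lambda_v\in[0,1]$. For $v\notin U$ we have $\dot x_v+x_v=\nu_t(v\text{ free})$, so Lemma 7 gives

$$x_v=J\exp\Big(-\sum_{w\in \mathrm{Ch}(v)}\lambda_wx_w\Big)+O(\delta).$$

Let $y_k=x_v-q$ for a junction $v$ of generation $k$, and let $S=\frac12[(sJ)^2-(sJ)^\ell]$. Expanding the exponential about $q$ along the two routes of a gadget gives, in the supremum norm,

$$y_0=\theta J\cos\omega t+O(\delta),\qquad y_k=Sy_{k-1}+O(\|y_{k-1}\|_\infty^2+\delta). \tag{14}$$

*The unstable modes.* The operator $S$ is compact and multiplies $e^{ij\omega t}$ by $g(ij\omega)$. Let $\Pi$ be the Fourier projection onto the finitely many modes with $|g(ij\omega)|>1$. These include $j=\pm1$ but not $j=0$. On the range of $\Pi$, the operator $S$ expands the $L^2$ norm by at least some $\rho>1$. On the kernel of $\Pi$ its spectral radius is less than one, so $\sum_k\|S^k(I-\Pi)\|_{\infty\to\infty}<\infty$. Hence (14) gives

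$$\|(I-\Pi)y_k\|_\infty=O\Big(\delta+\max_{j<k}\|y_j\|_\infty^2\Big). \tag{15}$$

Put $I_k(\theta)=\|\Pi y_k\|_2$. Choose a small constant $\varepsilon_1>0$, and then take $d$ so large that $\delta\le\varepsilon_1^2$. Suppose $I_0,\dots,I_k\le\varepsilon_1$. Then $\|\Pi y_j\|_\infty=O(\varepsilon_1)$ for $j\le k$, and induction with (15) gives $\|(I-\Pi)y_j\|_\infty\le\varepsilon_1$ for $j\le k$. By (14), $I_{k+1}\ge\rho I_k-O(\varepsilon_1^2)$. We conclude that, for $k<N$,

$$I_0,\dots,I_{k-1}\le\varepsilon_1\ \text{ and }\ I_k=\varepsilon_1\quad\Longrightarrow\quad I_{k+1}>\varepsilon_1. \tag{16}$$

*Tuning the amplitude.* Take $N=2k$. At $\theta=0$ the evolution is constant in time, so every $I_j$ vanishes. At $\theta=\frac14$, (14) gives $I_0>\varepsilon_1$ if $\varepsilon_1$ is small. By continuity there is a $\theta$ with $\max_{j\le k}I_j(\theta)=\varepsilon_1$. By (16), the maximum cannot be attained at any $j<k$. So $I_k(\theta)=\varepsilon_1$.

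*The infinite-volume limit.* Fix a junction $o$ of $H$, and place $H_{2k}$ so that $o$ is in generation $k$. Let $\nu^k_t$ be the periodic evolution at the amplitude just chosen. Lift it to $G$ by sharing each fugacity equally within its clique. Along a subsequence, $\nu^k_0$ converges weakly to a measure $\nu_0^\infty$. Let $\nu^\infty_t$ be the evolution of this measure under the dynamics on $G$.

The $k$th system has the same rates as the dynamics on $G$ in a ball about $o$ whose radius tends to infinity. By finite speed of propagation and the Feller property [13, Chapter I], $\nu_t^k\to\nu_t^\infty$ along the subsequence for every $t\ge0$. Thus $\nu_t^\infty$ is periodic. By bounded convergence, the function $\nu^\infty_t(o)/\lambda_o$ has $\Pi$-projection of norm $\varepsilon_1$. It is therefore not constant.

*A stationary measure that is not Gibbs.* The average $\bar\nu$ of $\nu_t^\infty$ over one period is stationary. For some $j\neq0$, the average $\hat\nu$ of $e^{-ij\omega t}\nu_t^\infty$ is a non-zero complex measure. It has a bounded density $f$ with respect to $\bar\nu$, and running the dynamics for time $t$ multiplies it by $e^{ij\omega t}$.

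If $\bar\nu$ were a Gibbs measure, it would be reversible. Then $e^{tL}$ would be self-adjoint on $L^2(\bar\nu)$, and $e^{tL}f=e^{ij\omega t}f$ would hold for all $t\geq 0$. This is impossible, because a self-adjoint operator has only real eigenvalues. ■

**Remark:**

Some bound on $D$ is needed in Corollary 2. By (7), the adjacency matrix $A$ of any $n$-vertex induced subgraph of $G$ satisfies $\lambda\|A\|\le\frac14$. As in Hayes [9], path coupling then succeeds for a weighted Hamming distance. The weights $\phi=(I-2\lambda A)^{-1}\mathbf 1$ satisfy $\lambda A\phi\le\phi/2$ and lie in $[1,2\sqrt n]$. So on the subgraphs in (b), the least $D$ that permits one-step contraction lies between $\Omega(n^\alpha)$ and $2\sqrt n$.

Our fugacity lies slightly above $\lambda_c(\Delta)$, and the construction requires large $\Delta$. We do not know whether the behavior in (b) or (c) can occur when $\lambda<\lambda_c(\Delta)$.
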